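# Nearly Accelerated Zeroth-Order Optimization of Hessian-Lipschitz Losses with o(1) Bits of State per Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) methods are used to fine-tune large models because they need little memory beyond the weights. Accelerated ZO methods give up this advantage, since they store a momentum or a gradient as large as the model. In this paper, we show that asymptotically no such vector is needed. Consider a nonconvex loss on $\mathbb R^d$ with Lipschitz gradient and Hessian, fixed smoothness constants and initial gap, and noise-free values given to polylogarithmically many bits. For accuracy $\epsilon\ge d^{-O(1)}$, and with read-only randomness, our method finds an $\epsilon$-second-order stationary point with high probability from $d^{1+o(1)}\epsilon^{-7/4}$ function values. Apart from the weights, which it never reads, it uses only $d/(\log d)^{1-o(1)}$ **bits** of writable memory. The method computes small pieces of a Newton step in nested random subspaces and applies them one at a time.

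## 1 Introduction

Memory often decides whether a large language model can be fine-tuned at all. MeZO [1] replaces backpropagation by differences of loss values and regenerates its random directions from a seed, so its optimizer state is a few scalars. The price is speed: the standard guarantee for reaching $\|\nabla f\|\le\epsilon$ is $O(d\epsilon^{-2})$ function values [2].

Two remedies have been studied. The first is momentum. If the Hessian is Lipschitz, momentum lowers the count to $\tilde O(d\epsilon^{-7/4})$ [3], but it needs a second vector of length $d$. The second is to work in random subspaces, as in SubZero of Yu et al. [4]. This keeps the state small, but the proved rate remains $O(d\epsilon^{-2})$.

Yu et al. also try to combine the two, by keeping momentum only inside the current subspace. In one experiment this reduces memory from 50.77 GB to 27.07 GB. It raises a basic question: *can an optimizer whose state is much smaller than the model obtain the worst-case speed-up of full momentum?*

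**Contributions.** We answer yes, up to a factor $d^{o(1)}$, for nonconvex losses with Lipschitz gradient and Hessian. We assume noise-free values, read-only randomness, and polynomially bounded problem parameters.

Firstly, we show how to compute any small piece of a regularized Newton direction from function values with $o(d)$ bits, at nearly the accelerated cost. We eliminate the Hessian along nested random subspaces. The condition numbers of the levels telescope, and all levels share one array.

Secondly, we show how to descend along a direction that cannot be stored. Once one piece has been applied, the loss may have risen and the other pieces can no longer be recomputed. We prove that applying only the largest piece of a cubic Newton step decreases an envelope of the loss. A final phase makes the gradient small at the stored weights themselves.

Finally, we combine these parts into a method called NestZero. For fixed smoothness constants and initial gap, it uses $d^{1+o(1)}\epsilon^{-7/4}$ function values and $d/(\log d)^{1-o(1)}$ bits of state. For large $d$, this state could not hold even the signs of a momentum vector. The gain over $d\epsilon^{-2}$ is polynomial when $\epsilon=d^{-a}$ for any fixed $a>0$. To our knowledge, no earlier method for this class combines $o(d)$ bits of state, nearly linear dependence on $d$, and an accuracy exponent below 2.

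## 2 Related Work

**Zeroth-Order Optimization.** The accelerated methods of Nesterov and Spokoiny [2] and Zhang and Gu [3] store full vectors. So do those of Yue et al. [5], who state bounds in terms of finer spectral quantities than the trace used here. The exponent $7/4$ is optimal for gradient methods in high dimension [6, 7]. He and Jiang [8] reach it with gradient descent and a step-size schedule, but a direct ZO implementation must hold the estimated gradient before moving.

**Random Subspace Optimization.** Subspace cubic Newton methods [9, 10] minimize a model restricted to a subspace. We instead compute part of the minimizer of the full model. We approximate that minimizer by linear solves and an eigenvector, following Moré and Sorensen [11] and Agarwal et al. [12]. Nested solvers built from elimination or sketches appear in [13, 14]. Our Lemma 4 uses the familiar oversampling argument of randomized linear algebra [15].

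**Memory-Efficient Computation.** Liu, Nguyen and Yang [16] solve linear systems with polynomially bounded integer entries in $O(d\log d)$ bits, with no condition number assumption. Recomputing pieces of a vector goes back to Savitch and to Barnes et al. [17]. Borrowing occupied memory and restoring it is catalytic computation [18]. Running a reversible recurrence twice and subtracting the results is used by Cook and Pyne [19] for exact counting modulo an integer. Our Lemma 2 adapts this to real matrices and short words. It also uses random rounding as in Saks and Zhou [20] and the randomized Hadamard transform [21].

## 3 Preliminaries

**Notations.** Norms are Euclidean or spectral. Put
$$\ell=\lceil\log_2 d\rceil,\qquad K=\ell^7,\qquad q=\lceil d/K\rceil .$$
A *chunk* $\mathcal I$ is a set of at most $q$ consecutive indices, and $v_{\mathcal I}$ is $v$ with all other entries set to zero. We split $\{1,\dots,d\}$ into at most $K$ *standard* chunks, and split other index sets likewise.

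We minimize $f:\mathbb R^d\to\mathbb R$ from $x_0$. Its gradient is $L_1$-Lipschitz, its Hessian is $L_2$-Lipschitz, and $f(x_0)-\inf f\le\Delta$. We assume $\sqrt{L_2\epsilon}\le L_1$. Let $\bar L\in[\sqrt{L_2\epsilon},L_1]$ satisfy $\operatorname{tr}\nabla^2f\le d\bar L$ everywhere. The choice $\bar L=L_1$ is always valid.

Fix a constant $c$. The numbers $L_1,L_2,\bar L,\Delta,\epsilon$ are known and lie in $[d^{-c},d^c]$, and $|f(x_0)|\le d^c$. Hidden constants depend only on $c$, and $d$ is sufficiently large in terms of $c$.

**Zeroth-Order Optimization.** The optimizer may add numbers to the weights and may query $f$ at the current weights. The answer is truncated to $O(\ell^3)$ bits. It cannot read the weights. Its *state* is all other writable memory, including the call stack.

It also has random access to a read-only tape of independent Gaussian and uniform variables, which idealizes regeneration from a seed. Perturbations made for a finite difference are exact and are undone immediately. We call all other changes of the weights *updates*.

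**Cubic Regularization.** Put $M=K^2L_2$ and $r=K^{-5/2}\sqrt{\epsilon/L_2}$. At a point $x$ with gradient $g$ and Hessian $H$, define
$$\phi(s)=g^{\mathsf T}s+\tfrac12s^{\mathsf T}Hs+\tfrac M6\|s\|^3 .$$
Let $s_*$ be a global minimizer, $R=\|s_*\|$ and $\sigma_*=MR/2$. Then $(H+\sigma_*I)s_*=-g$ and $H+\sigma_*I\succeq0$ [22]. Expanding, as in [23], gives
$$\phi(s)-\phi(s_*)=\tfrac12(s-s_*)^{\mathsf T}(H+\sigma_*I)(s-s_*)+\tfrac M{12}(\|s\|-R)^2(2\|s\|+R).\tag{1}$$

## 4 Methodology

We first describe how Newton directions are computed, and then how they move the weights.

### 4.1 Newton Directions in Nested Random Subspaces

No vector of length $d$ is stored. A vector is *replayable* if a fixed procedure, using a fixed segment of the tape, produces any of its chunks on request. Matrices are represented as follows.

**Definition 1.** A *routine of precision $p$* for a matrix $B$ receives a chunk $\mathcal I$ and a vector $v$ supported on a chunk, with $\|v\|\le1$. It uses private memory and a *shared array*. For every input and every initial content of the array, with probability at least $1-2^{-p}$, it returns $(Bv)_{\mathcal I}$ with error at most $2^{-p}$ and restores the array. Its *cost* is its worst-case number of queries.

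**Nested Elimination.** Suppose $\kappa^{-1}I\preceq A\preceq I$. Draw $Z\in\mathbb R^{d\times5d}$ with independent $\mathcal N(0,1/d)$ entries and put
$$\Gamma=Z^{\mathsf T}AZ+\kappa^{-1}I.\tag{2}$$
Cut the columns of $Z$ into $O(k)$ blocks, where $k$ is a parameter, and apply block Gaussian elimination to $\Gamma$.

Inverting a pivot by Chebyshev iteration calls the preceding level about $\sqrt\chi$ times, where $\chi$ is the condition number of the pivot. These factors multiply. However, for suitable cuts, the spectrum of each pivot begins about where that of the preceding pivot ends. The product is therefore close to $\sqrt\kappa$.

**A Shared Array.** The levels are active simultaneously, so separate Chebyshev vectors would occupy $\Omega(d)$ bits. Each level instead runs a reversible integer recurrence on whatever the shared array contains. It runs once with its right-hand side and once without. It keeps one chunk of the difference and reverses both runs.

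The right cuts depend on the unknown spectrum. We try all *plans*, which list cuts and spectral bounds (Appendix A.3).

> **Algorithm 1: Solve$(A,v,\mathcal I)$**
>
> 1. Fix a tape segment for $Z$.
> 2. For each plan, obtain a replayable candidate $y$ for $A^{-1}v$ by nested elimination, and measure $\|Ay-v\|$.
> 3. Return $y_{\mathcal I}$ for the candidate with the smallest residual.

### 4.2 Integration into Nonconvex Optimization

Lemma 6 uses Algorithm 1 to produce a replayable $s$ with
$$\phi(s)\le\phi(s_*)+L_2\max(R,r)^3.\tag{3}$$
We apply its largest chunk and discard the rest.

When $s$ is short, the weights are close to an approximately stationary point, but their gradient can still have size $L_1r$. A final phase removes it using the directions
$$s(x,\sigma)=-(\nabla^2f(x)+\sigma I)^{-1}\nabla f(x).$$

> **Algorithm 2: NestZero**
>
> 1. Repeat at most $1+\Delta/(L_2r^3)$ times:
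>    - Compute a replayable $s$ satisfying (3).
>    - If $\|s\|\le2r$, go to step 2.
>    - Update $x\leftarrow x+s_{\mathcal I}$, where the standard chunk $\mathcal I$ maximizes $\|s_{\mathcal I}\|$.
> 2. Set $\sigma=4Mr$ and $\eta=K^{-3}$.
> 3. While $\sigma<L_1$:
>    - For each standard chunk $\mathcal I$ in turn, update $x\leftarrow x+\eta\,s(x,\sigma)_{\mathcal I}$.
>    - Set $\sigma\leftarrow\sigma/(1-\eta)$.

## 5 Theoretical Analysis

Let $k$ be an integer with $k_0\le k\le\ell$, where $k_0$ depends only on $c$. Define
$$\mathsf{Mem}(\kappa)=d\Big(\frac{\log\kappa}{k^2}+\frac{\log\ell}{k}\Big),\qquad \epsilon_w=\frac{\epsilon}{K^8L_1}.$$
We begin with the cost of one piece of a Newton direction.

**Theorem 1.** *Let $A=\nabla^2f(x)+\sigma I$. Suppose we are given $\mu>0$, $\kappa\ge4$ and $\bar\kappa$ with*
$$\mu I\preceq A\preceq\kappa\mu I,\qquad \operatorname{tr}A\le d\bar\kappa\mu .$$
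*Assume $\mu^{\pm1},\kappa,\bar\kappa,|\sigma|,|f(x)|,\|\nabla f(x)\|\le d^{O(1)}$. Then Algorithm 1 is a routine for $A^{-1}$ of precision $\ell^3-O(\ell^2)$. Its cost is $2^{O(k\log^2\ell)}d\sqrt{\bar\kappa}$, and it uses $O(\mathsf{Mem}(\kappa))$ bits in total.*

The proof is in Appendix A.3. The factor $k^{-2}$ arises because a level that uses the array has only $O(d/k)$ coordinates and covers only about a $1/k$ fraction of the spectrum on a logarithmic scale.

Next we show that single chunks make progress. The potential is the envelope
$$F(x)=\min_y\big\{f(y)+\tfrac M6\|y-x\|^3\big\},\qquad \inf f\le F\le f .$$

**Theorem 2.** *Let $s$ satisfy (3) at $x$, and allow every update an error of norm at most $2\epsilon_w$.*

**a)** *We have $R^3\le7(F(x)-\inf f)/M$.*

**b)** *If $\|s\|>2r$, the update in step 1 decreases $F$ by at least $L_2r^3$.*

**c)** *If $\|s\|\le2r$, steps 2 and 3 make $O(K^4\ell)$ updates, and $\nabla^2f\succeq-\sigma I/2$ at each of them. The final point satisfies*
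$$\|\nabla f(x)\|\le\epsilon,\qquad\nabla^2f(x)\succeq-\sqrt{L_2\epsilon}\,I.\tag{4}$$

The proof is in Appendix A.4. Part (b) needs no relation between successive cubic steps. This matters near a saddle, where the step can depend discontinuously on $x$.

These two results give the main theorem.

**Theorem 3.** *Under the assumptions of Section 3, with probability at least $1-d^{-2}$, Algorithm 2 ends with weights satisfying (4). Its state has $O(\mathsf{Mem}(L_1/\sqrt{L_2\epsilon}))$ bits, and its number of queries is at most*
$$2^{O(k\log^2\ell)}\;d\;\frac{\bar L^{1/2}}{(L_2\epsilon)^{1/4}}\Big(1+\frac{\Delta L_2^{1/2}}{\epsilon^{3/2}}\Big).$$
*This remains true if the weights are rounded after each update, with error of norm at most $\epsilon_w$.*

*In particular, take $k=\lfloor\ell/\log^3\ell\rfloor$ and suppose $\Delta L_2^{1/2}\ge\epsilon^{3/2}$. Then the method uses*
$$d^{1+o(1)}\,\Delta\,\bar L^{1/2}L_2^{1/4}\,\epsilon^{-7/4}\ \text{ queries and }\ O\!\Big(\frac{d(\log\log d)^6}{\log d}\Big)\ \text{ bits of state.}$$

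The proof is in Appendix A.5. The tolerance $\epsilon_w$ is within a polylogarithmic factor of $\epsilon/L_1$, the accuracy that (4) itself can require. Thus the iterates do not hide a buffer in extra digits.

Restarting gives the accelerated dependence on the condition number.

**Corollary 1.** *Suppose in addition that $f$ is $\mu$-strongly convex, with $\mu\ge d^{-c}$ known. With $d/(\log d)^{1-o(1)}$ bits of state and probability at least $1-1/d$, one reaches $\|\nabla f\|\le\epsilon$ in $d^{1+o(1)}\sqrt{\bar L/\mu}\,(1+L_2^2\Delta/\mu^3)$ queries.*

## 6 Conclusion

For nonconvex losses with Lipschitz gradient and Hessian, in the model of Section 3, the accelerated rate $d\epsilon^{-7/4}$ is attainable up to $d^{o(1)}$ with a vanishing number of state bits per parameter.

**Limitation.** The result is asymptotic. Its overhead is far too large at present model sizes, and we report no experiments. It needs accurate deterministic values, so minibatch noise is not covered. Our subspaces are dense and mix all layers, unlike those of SubZero. We prove no lower bound, and we do not treat convex losses whose Hessian is not Lipschitz.

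## Appendix A: Proofs

### A.1 Basic Routines

All matrices below have $O(d)$ rows and columns and norm $d^{O(1)}$. All precisions lie in $[\ell^3/2,\ell^3]$. Private arithmetic uses fixed point with a sufficiently large multiple of $\ell^3$ bits, so roundoff is absorbed in the stated errors. A private chunk therefore takes $O(q\ell^3)$ bits.

Overflows are truncated and loops have prescribed bounds. Hence resource bounds also hold for calls that fail or receive wrong spectral bounds. Each call has its own tape segment, unless it replays an earlier call.

**Lemma 1.** *(a) The Hessian, and the gradient viewed as a one-column matrix, have deterministic routines of precision $\ell^3$ and cost $O(q)$. Matrices read from the tape have routines of cost zero.*

*(b) Routines are closed under submatrices, assembly from $O(1)$ blocks, scaling by $d^{O(1)}$, sums and products. Each operation makes $O(K)$ calls, uses $O(1)$ more private chunks, and loses $O(\ell)$ in precision.*

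*Proof.* The quotient
$$h^{-2}\big[f(x+hu+hv)-f(x+hu)-f(x+hv)+f(x)\big]\tag{5}$$
differs from $u^{\mathsf T}\nabla^2f(x)v$ by at most $L_2h\|u\|\|v\|(\|u\|+\|v\|)$. Take $h=2^{-4\ell^3}$ and let $u$ range over the coordinate vectors of $\mathcal I$. First differences give the gradient.

For products, use $(BCv)_{\mathcal I}=\sum_{\mathcal J}(B[(Cv)_{\mathcal J}])_{\mathcal I}$ over the $O(K)$ standard chunks, rescaling inputs by a known norm bound. Errors and failure probabilities grow by a factor $d^{O(1)}$. The other operations are immediate. ∎

### A.2 Inversion in a Shared Array

Let $B$ be symmetric of order $n\le5d$, with $\chi^{-1}I\preceq B\preceq I$ and $4\le\chi\le d^{O(1)}$. Assume that $B$ has a routine of precision $p$. Put
$$\omega=1-\chi^{-1/2},\qquad X=\frac{(1+\omega^2)I-B}{2\omega}.$$
Then $\|X\|\le1$. The Chebyshev polynomials $U_{-1}=0$, $U_0=1$, $U_{t+1}(x)=2xU_t(x)-U_{t-1}(x)$ satisfy $\|U_t(X)\|\le t+1$. Their generating function gives
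$$B^{-1}=\sum_{t\ge0}\omega^tU_t(X),\qquad\Big\|\sum_{t\ge m}\omega^tU_t(X)\Big\|\le(m+1)\chi e^{-m/\sqrt\chi}.\tag{6}$$

**Lemma 2.** *Suppose $\chi\le d$ and the shared array has at least $Cn\log(\chi\ell)$ bits, for a suitable constant $C$. Let $v$ be supported on a chunk, with $\|v\|\le1$. There is a replayable vector $S_0(v)$, each chunk of which needs $\sqrt\chi K^{O(1)}$ calls and $O(1)$ more private chunks. For every initial array content, except with probability $2^{-p+O(\ell)}$, the array is restored and $\|S_0(v)-B^{-1}v\|\le K^{-2}$.*

*Proof.* Pad $B$ with an identity block so that $n\le10d$ is a power of two. Let $Q$ be the normalized Walsh–Hadamard matrix times a diagonal matrix of random signs. Put $Y=QXQ^{\mathsf T}$, which has a routine by Lemma 1. Set
$$m=\lceil\sqrt\chi\,\ell^2\rceil,\quad a=\sqrt n\,m^3K^3,\quad b=2m^4K^3\ell^2,\quad G=mK.$$
Let $N$ be the least power of two with $N\ge(G+1)(2b+1)$. Then $\log N=O(\log(\chi\ell))$. Read the first $2n\log_2N$ bits of the array as vectors $u_{-1},u_0\in\mathbb Z_N^n$.

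*The two runs.* Let $\xi_t\in[0,1)^n$ be independent and uniform. Run $i\in\{0,1\}$ starts from $u_{-1},u_0$ and computes, for $0\le t<m$,
$$u^i_{t+1}=\big\lfloor2Y\tilde u^i_t+i\,\mathbf 1_{t=0}\,aQv+\xi_t\big\rfloor-u^i_{t-1}\pmod N.\tag{7}$$
Here $\tilde u^i_t$ is an integer lift of $u^i_t$, defined next.

Divide the coordinates into $\lceil n/G\rceil$ groups of size at most $G$. Fix $G+1$ disjoint arcs in $\mathbb Z_N$, each consisting of $2b+1$ consecutive residues. For each time $0\le t\le m$ and each group, some arc contains none of that group's entries of $u^0_t$. Run 0 records the midpoint $\gamma$ of the first such arc. Both runs lift the group into $[\gamma,\gamma+N)$. In run 0, every lift is more than $b$ away from both ends of this window. Since $m\le q$, the record has $(m+1)\lceil n/G\rceil=O(q)$ entries.

The vector $u^i_{t+1}$ overwrites $u^i_{t-1}$ chunk by chunk. To multiply by $Y$, we copy one chunk of $\tilde u^i_t$ at a time into private memory and call the routine, which borrows and restores the same array. Given $u^i_t$, step (7) is its own inverse. We undo each run by repeating its steps in reverse order.

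Define
$$S_0(v)=a^{-1}Q^{\mathsf T}\sum_{t<m}\omega^t(\tilde u^1_{t+1}-\tilde u^0_{t+1}),$$
with the padding removed. A requested chunk is accumulated privately, by subtracting during run 0 and adding during run 1.

*Analysis with exact products.* Write the floor in (7) as $\lfloor y^i_t+\xi_t\rfloor$, and put
$$e_t=\lfloor y^1_t+\xi_t\rfloor-\lfloor y^0_t+\xi_t\rfloor-(y^1_t-y^0_t).$$
Both $y^i_t$ are determined by $Q$ and the earlier $\xi_j$. Conditionally on these, the entries of $e_t$ are independent, have mean zero, and lie in $[-1,1]$.

Define $w_{-1}=w_0=0$ and $w_{t+1}=2Yw_t-w_{t-1}+\mathbf 1_{t=0}aQv+e_t$. Then
$$w_{t+1}=aQU_t(X)v+\sum_{j\le t}U_{t-j}(Y)e_j.\tag{8}$$
By Hoeffding's inequality for the signs, an entry of the first term exceeds $am\ell^2/\sqrt n$ in absolute value with probability at most $2e^{-\ell^4/2}$. An entry of the sum is a martingale whose squared coefficients total at most $m^3$. By Azuma's inequality, it exceeds $m^{3/2}\ell^2$ with at most the same probability. So $\|w_t\|_\infty\le b$ for all $t\le m$, except with probability $2^{-\ell^3}$.

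On this event, $\tilde u^1_t-\tilde u^0_t=w_t$ for $0\le t\le m$. Indeed, if this holds up to time $t$, then (7) shows that $w_{t+1}$ is an integer vector congruent to $u^1_{t+1}-u^0_{t+1}$. The vector $\tilde u^0_{t+1}+w_{t+1}$ lies in the lifting windows, so it equals $\tilde u^1_{t+1}$. Now (6) and (8) give
$$\|S_0(v)-B^{-1}v\|\le(m+1)\chi e^{-\ell^2}+m^3\sqrt n/a\le2K^{-3}.$$

*Inexact products.* Successful calls compute each argument of a floor within $2^{-p+O(\ell)}$. In the exact process, the fractional part of each argument is uniform. Hence, except with probability $2^{-p+O(\ell)}$, no argument is this close to an integer and no call fails. Then every forward and reverse step agrees with the exact process. ∎

The procedure $S_0$ is not linear. Its target is linear, however, so accuracy can be raised without storing a full residual.

**Lemma 3.** *Suppose that $n=O(\ell q)$, or that the hypotheses of Lemma 2 hold. Then $B^{-1}$ has a routine of precision $p-O(\ell)$. It makes $\sqrt\chi\,2^{O(\log^2\ell)}$ calls and uses $O(\ell)$ more private chunks.*

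*Proof.* If $n=O(\ell q)$, sum (6) in private memory by the three-term recurrence, with $m=\lceil\sqrt\chi\,\ell^3\rceil$. As in (8), errors are amplified by at most $m^3=d^{O(1)}$.

Otherwise we construct procedures $S_i$ with $\|v-BS_i(v)\|\le\delta_i$, starting from $\delta_0=K^{-2}$. By replaying $S_i(v)$, we can compute its residual chunk by chunk. The result $\hat\rho$ has total error at most some $\zeta=2^{-p+O(\ell)}$. Define
$$S_{i+1}(v)=S_i(v)+2\delta_i\sum_{\mathcal J}S_i\big(\hat\rho_{\mathcal J}/(2\delta_i)\big),\qquad \delta_{i+1}=\max(20K\delta_i^2,\,2\zeta).$$
The sum has at most $5K$ terms, each with its own tape segment. Their inputs have norm at most one, since $\zeta\le\delta_i$. The new residual has norm at most $\zeta+10K\delta_i^2\le\delta_{i+1}$.

After $O(\log\ell)$ rounds, $\delta_i=2\zeta$, so the solution has error at most $2\chi\zeta$. A chunk of $S_{i+1}$ needs $O(K^2)$ chunks of $S_i$, $O(K^2)$ calls to $B$, and $O(1)$ more private chunks. The total overhead is $K^{O(\log\ell)}=2^{O(\log^2\ell)}$.

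Every successful call restores the array, so replays are identical. The input of each distinct call is independent of that call's tape segment. A union bound over the $d^{O(1)}$ distinct calls finishes the proof. ∎

### A.3 Random Pivots and Proof of Theorem 1

Rescale $A$ so that $\mu=1/\kappa$. Let $\lambda_1\ge\dots\ge\lambda_d$ be its eigenvalues. Set $\lambda_i=1$ for $i\le0$ and $\lambda_i=\mu$ for $i>d$. Let $\Gamma_n$ be the leading $n\times n$ block of (2), and let $\Sigma_n$ be its Schur complement in $\Gamma$, with $\Sigma_0=\Gamma$.

**Lemma 4.** *With probability at least $1-2^{-\ell^3}$, for all $n$ and $i$,*
$$I\preceq ZZ^{\mathsf T}\preceq16I,\qquad \Gamma_n\succeq K^{-3}\lambda_{n+q}I,\qquad\Sigma_n\preceq K^3\lambda_{n-q}I,\qquad\Gamma_{ii}\le K\bar\kappa\mu .$$

*Proof.* Work in an eigenbasis of $A$, in which $Z$ is still Gaussian. The singular values of a standard Gaussian $m\times n$ matrix with $m\ge n$ lie in $[\sqrt m-\sqrt n-t,\sqrt m+\sqrt n+t]$, except with probability $2e^{-t^2/2}$ [24, Theorem II.13].

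Taking $t=\sqrt d/5$ gives the first claim. Taking $t=q/(4\sqrt{5d})$ shows that every top-left submatrix of $Z$ whose dimensions differ by at least $q$ has smallest singular value at least $1/(9K)$. Also, all entries of $\sqrt dZ$ are at most $\ell^2$ in absolute value, which gives the last claim. These events hold together with the stated probability.

If $n+q\le d$, the $(n+q)\times n$ submatrix gives $\Gamma_n\succeq\lambda_{n+q}I/(81K^2)$. Otherwise use $\Gamma_n\succeq\mu I$.

For the Schur complement, the case $n\le q$ follows from $\Gamma\preceq17I$. Let $n>q$ and $h=\min(n-q,d)$. Take a unit vector $y$ supported after index $n$. There is a vector $y'$ supported on the first $n$ indices, with $\|y'\|\le36K$, such that the first $h$ entries of $Z(y+y')$ vanish. The variational formula for a Schur complement gives
$$y^{\mathsf T}\Sigma_ny\le(y+y')^{\mathsf T}\Gamma(y+y')\le17\lambda_{h+1}(1+1296K^2)\le K^3\lambda_{n-q}.\qquad∎$$

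A *plan* consists of cuts $0=n_0<\dots<n_J=5d$, with $J=O(k)$ and all interior cuts multiples of $q$, together with powers of two $\alpha_j,\beta_j\in[d^{-O(1)},d^{O(1)}]$. Call the block $(n_{j-1},n_j]$ *thin* if it has $O(\ell q)$ indices. The constants here are those of the construction below. Writing $\chi_j=\beta_j/\alpha_j$, we require:

- $\chi_j\ge4$ for all $j$, and $\prod_j\chi_j\le K^{7J}\bar\kappa$.
- The first block is thin.
- Every block that is not thin has at most $\lceil d/k\rceil$ indices and satisfies $\chi_j\le K^7\kappa^{1/k}$.

There are $K^{O(k)}$ plans. The pivot $P_j$ is the leading block of $\Sigma_{n_{j-1}}$ of order $n_j-n_{j-1}$. A plan is *correct* if $P_j\succeq\alpha_jI$ for all $j$, $P_j\preceq\beta_jI$ for $j\ge2$, and the diagonal entries of $P_1$ are at most $\beta_1$.

**Lemma 5.** *On the event of Lemma 4, a correct plan exists.*

*Proof.* Call a multiple $n$ of $q$ *good* if $\lambda_{n-q}\le2\lambda_{n+q}$. The eigenvalues can halve at most $\log_2\kappa$ times. Hence every interval of length $2q(\log_2\kappa+2)$ contains a good point.

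Mark the multiples of $\lceil d/k\rceil$ in $[0,5d]$ and the point $5d$. For $1\le i<k$, also mark the last index at which $\lambda$ is at least $\kappa^{-i/k}$. For each mark $a$, choose good points $a^-<a-q$ and $a^+>a+q$ within distance $O(\ell q)$ of $a$. The interior cuts are the chosen points that lie in $(0,5d)$.

A block contained in some $[a^-,a^+]$ is thin, and the first block is of this kind. For any other block, $[n_{j-1}-q,n_j+q]$ contains no mark. Such a block has at most $\lceil d/k\rceil$ indices, and $\lambda_{n_{j-1}-q}/\lambda_{n_j+q}\le\kappa^{1/k}$.

Obtain $\alpha_j$ by rounding $K^{-3}\lambda_{n_j+q}/4$ down to a power of two. Obtain $\beta_1$ by rounding $K\bar\kappa\mu$ up, and $\beta_j$ for $j\ge2$ by rounding $K^3\lambda_{n_{j-1}-q}$ up. The pivot $P_j$ is both a Schur complement in $\Gamma_{n_j}$ and a principal block of $\Sigma_{n_{j-1}}$. So Lemma 4 gives correctness and $\chi_j\ge4$. Finally,
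$$\prod_j\chi_j\le(16K^6)^J\,\frac{\bar\kappa\mu}{\lambda_{5d+q}}\prod_{j=1}^{J-1}\frac{\lambda_{n_j-q}}{\lambda_{n_j+q}}\le(32K^6)^J\bar\kappa\le K^{7J}\bar\kappa.\qquad∎$$

**Proof of Theorem 1.** Condition on the event of Lemma 4, and first fix a correct plan. For a block that is not thin, $\chi_j\le K^7\kappa^{1/k}\le d$ because $k\ge k_0$. One array of $O(\mathsf{Mem}(\kappa))$ bits meets the requirement of Lemma 2 for all these blocks. Algorithm 1 allocates this array within its own memory.

*The first pivot.* We use accelerated coordinate descent (see [25]) in private memory. Let $\psi(y)=\frac12y^{\mathsf T}P_1y-v^{\mathsf T}y$ have minimizer $y_*$, and put $\tau=1/(n_1\sqrt{\chi_1})$. Start from $y=z=0$. In each step, form $w=(y+\tau z)/(1+\tau)$, choose a uniform coordinate $i$, and set
$$y^+=w-\frac{\partial_i\psi(w)}{\beta_1}\mathbf e_i,\qquad z^+=(1-\tau)z+\tau w-\frac{\tau n_1\,\partial_i\psi(w)}{\alpha_1}\mathbf e_i .$$

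The function $V=\psi(y)-\psi(y_*)+\frac{\alpha_1}2\|z-y_*\|^2$ satisfies $\mathbb EV^+\le(1-\tau)V$. To see this, expand and note that the terms $\pm\|\nabla\psi(w)\|^2/(2n_1\beta_1)$ cancel. The remaining cross term is $(1-\tau)\langle\nabla\psi(w),y-w\rangle+\tau\langle\nabla\psi(w),y_*-w\rangle$, which is bounded by strong convexity.

A partial derivative takes four queries: apply (5) along a column of $Z$ and along $Zw$. We compute it with error at most $2^{-3\ell^3}$. Since $\sqrt V$ is a norm of $(y-y_*,z-y_*)$, these errors accumulate additively in $(\mathbb EV)^{1/2}$. After $O(\ell^3/\tau)$ steps this quantity is $2^{-3\ell^3+O(\ell)}$. By Markov's inequality, $P_1^{-1}$ has a routine of precision $\ell^3$ and cost $O(d\sqrt{\chi_1})$.

*The other pivots.* Write
$$\Sigma_{n_{j-1}}=\begin{pmatrix}P_j&C_j\\C_j^{\mathsf T}&D_j\end{pmatrix},\qquad\Sigma_{n_j}=D_j-C_j^{\mathsf T}P_j^{-1}C_j .$$
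For $j\ge2$, apply Lemma 3 to $P_j/\beta_j$. Together with Lemma 1, this gives routines for $P_j^{-1}$ and $\Sigma_{n_j}$ of cost at most $T_j$, where
$$T_0=dK^{O(1)},\qquad T_j=2^{O(\log^2\ell)}\sqrt{\chi_j}\,T_{j-1}.$$
Thus $T_J\le2^{O(k\log^2\ell)}d\sqrt{\bar\kappa}$.

Next, starting from $\Sigma_{n_{J-1}}^{-1}=P_J^{-1}$, apply Lemma 1 to
$$\Sigma_{n_{j-1}}^{-1}=\begin{pmatrix}P_j^{-1}&0\\0&0\end{pmatrix}+\begin{pmatrix}-P_j^{-1}C_j\\I\end{pmatrix}\Sigma_{n_j}^{-1}\begin{pmatrix}-C_j^{\mathsf T}P_j^{-1}&I\end{pmatrix}.$$
This gives a routine for $\Gamma^{-1}$ of cost $K^{O(J)}T_J$.

*Returning to $A$.* We have
$$B_0:=Z\Gamma^{-1}Z^{\mathsf T}=\big(A+\mu(ZZ^{\mathsf T})^{-1}\big)^{-1},$$
so $\frac12A^{-1}\preceq B_0\preceq A^{-1}$. The iteration $B_{i+1}=2B_i-B_iAB_i$ squares $I-A^{1/2}B_iA^{1/2}$. Hence $\|B_i-A^{-1}\|\le\kappa2^{-2^i}$, and $O(\log\ell)$ rounds suffice.

Altogether, $O(\ell)$ applications of Lemmas 1 and 3 are nested. They lose $O(\ell^2)$ in precision. They hold $O(\ell^2)$ private chunks, that is, $O(d/\ell^2)$ bits.

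*Selecting the plan.* For every plan, run this construction on each standard output chunk, starting from a cleared array. This defines a replayable $y$ even when the plan is wrong. Discard $y$ if $\|y\|>2\kappa$. Otherwise measure $\|Ay-v\|$ with the deterministic routine for $A$, using $O(K^2)$ replays.

Except with probability $2^{-\ell^3+O(\ell^2)}$, the correct plan has residual $2^{-\ell^3+O(\ell^2)}$. The selected plan then satisfies the same bound, and its error is at most $\kappa$ times its residual. Enumeration multiplies the cost by $K^{O(k)}$. ∎

### A.4 Proof of Theorem 2

**a)** Taylor's theorem gives, for every $u$,
$$\big|f(x+u)+\tfrac M6\|u\|^3-f(x)-\phi(u)\big|\le\tfrac{L_2}6\|u\|^3.\tag{9}$$
If $\|u\|\ge2R$, then (1) gives $\phi(u)-\phi(s_*)\ge M\|u\|^3/24\ge L_2\|u\|^3/6$. If $\|u\|\le2R$, the error in (9) is at most $\frac43L_2R^3$. Therefore
$$F(x)\ge f(x)+\phi(s_*)-\tfrac43L_2R^3.\tag{10}$$
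Using (9) at $s_*$, the right side is at least $\inf f+(M/6-3L_2/2)R^3\ge\inf f+MR^3/7$.

**b)** By (1) and (3), $|\|s\|-R|^3\le12K^{-2}\max(R,r)^3$. Hence
$$\big|\|s\|-R\big|\le\tfrac14\max(R,r).\tag{11}$$
If $\|s\|>2r$, this gives $r\le R\le\frac43\|s\|$.

The largest chunk satisfies $\|s_{\mathcal I}\|^2\ge\|s\|^2/K$, and $2\epsilon_w\le r/K^2$. So the updated point $x^+$ satisfies $\|x+s-x^+\|\le(1-\frac1{3K})\|s\|$. Choose $y=x+s$ in the definition of $F(x^+)$. By (9), (3) and (10),
$$\begin{aligned}F(x^+)&\le f(x)+\phi(s)+\Big(\frac{L_2}6-\frac M{18K}\Big)\|s\|^3\\&\le F(x)+\Big(\frac73\cdot\frac{64}{27}+\frac16-\frac K{18}\Big)L_2\|s\|^3\le F(x)-L_2r^3 .\end{aligned}$$

**c)** Now (11) gives $R\le3r$, so $\nabla^2f(x)\succeq-\frac32MrI$. Put $\sigma_0=4Mr$. On the ball $\mathcal B$ of radius $10r$ around $x$, we have $\nabla^2f\succeq-\sigma_0I/2$. Thus every Hessian $H'$ on $\mathcal B$ and every $\sigma\ge\sigma_0$ satisfy
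$$\|(H'+\sigma I)^{-1}\|\le2/\sigma,\qquad\|(H'+\sigma I)^{-1}H'\|\le1 .$$

We first prove a perturbation bound. Let $y,y+p\in\mathcal B$, let $u=s(y,\sigma)$, and suppose $\|u\|,\|p\|\le4r$. For $\vartheta\in[0,1)$, put $\sigma'=\sigma/(1-\vartheta)$ and $H'=\nabla^2f(y+p)$. Taylor's theorem gives
$$\nabla f(y+p)=-(1-\vartheta)(H'+\sigma'I)u+H'(p-\vartheta u)+e,$$
where $\|e\|\le L_2\|p\|(\|u\|+\|p\|/2)\le6L_2r\|p\|$. Consequently,
$$\|s(y+p,\sigma')-(1-\vartheta)u\|\le\|p-\vartheta u\|+3K^{-2}\|p\|.\tag{12}$$

Let $y_t$ be the point before sweep $t$ of step 3. Put
$$\sigma_t=\sigma_0(1-\eta)^{-t},\qquad b_t=4r(1-\eta)^t,\qquad u_t=s(y_t,\sigma_t).$$
The number of sweeps is $T=O(\ell/\eta)$. We show by induction that the iterates stay in $\mathcal B$ and that
$$\|u_t\|/b_t\le\tfrac34+6\eta t/K\le1 .$$
At $t=0$, we have $u_0=(H+\sigma_0I)^{-1}(H+\sigma_*I)s_*$, so $\|u_0\|\le R\le3r$.

For $t<T$, we have $b_t\ge16\epsilon/(K^3L_1)$, so each update error is at most $K\eta^2b_t$. Suppose that all earlier increments of sweep $t$ have norm at most $2\eta b_t$. By (12) with $\vartheta=0$, the current direction differs from $u_t$ by at most $4K\eta b_t$. The next increment is therefore $\eta(u_t)_{\mathcal I}$ up to an error $5K\eta^2b_t$. In particular, its norm is also at most $2\eta b_t$.

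Summing over the chunks, the displacement $p=y_{t+1}-y_t$ satisfies
$$\|p-\eta u_t\|\le5\eta b_t/K,\qquad\|p\|\le2\eta b_t .$$
All points visited so far are within $\sum_j2\eta b_j+2K\eta b_0\le10r$ of $x$. Now (12) with $\vartheta=\eta$ gives $\|u_{t+1}\|/b_{t+1}\le\|u_t\|/b_t+6\eta/K$, which closes the induction.

At the end, $\sigma_T\ge L_1$. Hence
$$\|\nabla f(y_T)\|\le2\sigma_Tb_T=32Mr^2\le\epsilon,\qquad\nabla^2f(y_T)\succeq-2MrI\succeq-\sqrt{L_2\epsilon}\,I.\qquad∎$$

### A.5 Proofs of Theorem 3 and Corollary 1

Put $\kappa_\epsilon=L_1/\sqrt{L_2\epsilon}$ and $\bar\kappa_\epsilon=\bar L/\sqrt{L_2\epsilon}$.

**Lemma 6.** *Suppose $R^3\le7\Delta/M$ and $|f(x)|,\|g\|\le d^{O(1)}$. Except with probability $2^{1-\ell^2}$, we can find a replayable $s$ satisfying (3). Finding or replaying it takes $2^{O(k\log^2\ell)}d\sqrt{\bar\kappa_\epsilon}$ queries and $O(\mathsf{Mem}(\kappa_\epsilon))$ bits.*

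*Proof.* We describe one good candidate and then enumerate its parameters.

Let $\theta=K^{-3}$. Choose $\hat R\in\{r,2r,4r,\dots\}$ with $\max(R,r)\le\hat R\le2\max(R,r)$. Put $\nu=\theta^2M\hat R$, and choose a multiple $\sigma$ of $\nu$ with $\nu\le\sigma-\sigma_*\le2\nu$. Then $0<\sigma\le M\hat R$. Theorem 1 applies to $A=H+\sigma I$ with $\mu=\nu$, $\kappa=K^7\kappa_\epsilon$ and $\bar\kappa=K^7\bar\kappa_\epsilon$.

Let $u=-A^{-1}g$ and $\lambda=\lambda_{\min}(A)$. Since $s_*-u=(\sigma-\sigma_*)A^{-1}s_*$ and $A\succeq(\sigma-\sigma_*)I$,
$$\|u\|\le R,\qquad\|u-s_*\|\le2\nu R/\lambda,\qquad(u-s_*)^{\mathsf T}A(u-s_*)\le2\nu R^2 .$$

Choose powers of two $\hat\lambda\in[\lambda/2,\lambda]$ and $m\in[2\ell^2,4\ell^2]$. For a standard Gaussian vector $z$, let $v$ be $(\hat\lambda A^{-1})^mz$ normalized to unit length. Repeated squaring makes $v$ replayable with overhead $2^{O(\log^2\ell)}$.

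Except with probability $2^{-\ell^2}$, we have $\|z\|\le d$, and the component $z_1$ of $z$ along a bottom eigenvector has $|z_1|\ge2^{-\ell^2}$. The vector being normalized then has norm at least $2^{-5\ell^2}$. Splitting the spectrum at $2\lambda$ gives
$$v^{\mathsf T}Av\le2\lambda+\lambda2^{1-2m}\|z\|^2/z_1^2\le3\lambda .$$

If $\lambda\ge\theta M\hat R$, take $t=0$. Otherwise note that $\|u+tv\|$ is at most $R$ at $t=0$ and at least $R$ at $t=2\hat R$. Take a multiple $t\in[0,2\hat R]$ of $\theta\hat R$ nearest to a crossing. In both cases, $s=u+tv$ satisfies
$$\big|\|s\|-R\big|\le2\theta\hat R,\qquad t^2v^{\mathsf T}Av\le12\theta M\hat R^3 .$$
Using (1) and $H+\sigma_*I\preceq A$, we obtain
$$\phi(s)-\phi(s_*)\le2\nu R^2+12\theta M\hat R^3+\tfrac43\theta^2M\hat R^3\le13\theta M\hat R^3\le\tfrac12L_2\max(R,r)^3 .$$

There are $K^{O(1)}$ possible tuples $(\hat R,\sigma,\hat\lambda,t)$, and each defines a replayable vector. Discard those of norm above $5\hat R$. Evaluate $\phi$ on each remaining vector with $O(K^2)$ replays, and keep the best. The errors in the good candidate and in all evaluations are $2^{-\Omega(\ell^3)}$, whereas $L_2r^3\ge d^{-O(1)}$. So the selected vector satisfies (3). ∎

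**Proof of Theorem 3.** The algorithm makes $d^{O(1)}$ updates, each of norm $d^{O(1)}$ as long as no call fails. Thus $|f|$ and $\|\nabla f\|$ stay polynomially bounded.

Initially $F(x_0)-\inf f\le\Delta$. By Theorem 2(b), this inequality persists throughout step 1. By Theorem 2(a), Lemma 6 then applies in every round. Each update lowers $F$ by at least $L_2r^3$, so the test $\|s\|\le2r$ succeeds after at most
$$\Delta/(L_2r^3)=K^{15/2}\Delta L_2^{1/2}\epsilon^{-3/2}$$
updates.

In step 3, Theorem 2(c) allows us to use Theorem 1 with $\mu=\sigma/2$, $\kappa=K\kappa_\epsilon$ and $\bar\kappa=K\bar\kappa_\epsilon$. Solver error and rounding together stay below $2\epsilon_w$. So the final weights satisfy (4).

Each round uses a fresh tape segment, and a union bound gives failure probability $d^{O(1)}2^{-\ell^2}\le d^{-2}$. Multiplying the number of rounds by the cost in Lemma 6 gives the query bound. Memory is reused between rounds. ∎

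**Proof of Corollary 1.** For $i=0,1,\dots$, apply Theorem 3 with $k=\lfloor\ell/\log^3\ell\rfloor$, accuracy $\epsilon_i=2^{-i}\mu^2/L_2$, and the valid Hessian constant $2^iL_2$. Stop when $\epsilon_i\le\epsilon$. In every stage, $\sqrt{2^iL_2\epsilon_i}=\mu\le\bar L$.

In stage 0, the last factor of the query bound is $1+L_2^2\Delta/\mu^3$. In stage $i\ge1$, strong convexity bounds the initial gap by $2\epsilon_i^2/\mu$, so that factor is 3. There are $O(\ell)$ stages, all with polynomially bounded parameters. ∎
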